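# Incremental Decoding for the Gaussian Interference Channel with a Weak Broadcasting Relay and Unknown Relay-Link Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay overhears a two-user real Gaussian interference channel and broadcasts a bit stream out of band. Each receiver obtains a prefix of the stream and decodes a corresponding prefix of its message. The channel gains are known everywhere, but the transmitters and the relay do not know how many relay bits will arrive. This paper characterizes the achievable pairs of *rate profiles*, which give each user's decoded rate as a function of its relay-link rate, to within $\frac12\log(12\pi e(1+\rho))$ bits per user. Here $\rho$ measures the transmitter-to-relay links against the interfering links, so the gap is constant in the weak-relay regime of Zhou and Yu. It holds at all link rates simultaneously. Up to this gap, any rate pair achievable with known link rates is achievable by a code that loses one message bit per missing relay bit, and no other profiles are needed. For symmetric weak-relay channels with interference exponent $\alpha\ne1$, we find the exact worst-case loss in sum generalized degrees of freedom caused by not knowing a common link rate. An example shows that superposing Gaussian codebooks and treating undecoded layers as noise can leave an unbounded gap.

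## I. Introduction

A relay on the border between two cells hears both base stations, and one broadcast from it can help both mobiles. Zhou and Yu [1] showed that such a relay can work incrementally. If its incoming links are not much stronger than the interfering links, it may quantize its observation once and send ever finer bin indices. For any link rates $\mathsf C_1,\mathsf C_2$, this reaches the capacity region to within a constant gap.

That relay can produce its stream without knowing $\mathsf C_1$ or $\mathsf C_2$. The transmitters, however, need both numbers to choose their code rates. A receiver that gets fewer relay bits than planned is guaranteed nothing, and one that gets more has no use for them. Yet the relay links lie in another band and do not touch the base stations, so their quality is hard for the transmitters to learn.

This paper asks whether decoding can be incremental too. With the codewords fixed in advance, can each further relay bit reveal a further message bit to both receivers? Can one code be nearly optimal at every link rate?

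In the weak-relay regime, the answer to the first question is yes, up to a constant gap and until the rate saturates. The answer to the second is in general no, and we determine the tradeoff.

### A. Related Work

Han–Kobayashi coding [2] is within one bit of the capacity region of the Gaussian interference channel [3]. Hash-and-forward relaying is due to Cover and Kim [4]. Constant-gap results are known for a shared relay link of limited rate [5], for a weak relay with degraded or separate links [1], and for conferencing receivers [6]. All of these assume known link rates. The compound interference channel [7] allows an unknown state, but asks for the same rates in every state.

Letting the decoded rate follow the state is the broadcast approach [8]. It has been applied to unreliable backhaul [9], to cooperation links that may be absent [10], and to interference that may be absent [11]. Its cost can grow with the number of states: for slow fading with $K$ states, the worst-case loss is $\log K$ [12]. To our knowledge, it has not been studied for the channel of [1].

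Our scheme borrows several ideas. Applying one linear hash at separate terminals goes back to Körner and Marton [13]. The closest precedent for our use of it is the modulo quantization of Guo, Draper and Yu [14]. In a single-user channel with perfectly correlated noises, their receiver reads a message from the difference of two quantized observations. Razaghi and Caire [15] use a scalar relay quantizer to serve two interfering users.

Choosing a codeword with a prescribed hash value is the method for semideterministic broadcast channels [16], and we analyze it as in [17]. Conditionally independent copies of the interference appear in Telatar and Tse [18], whose genie our converse uses. Entropic doubling is studied in [19], and the random lattices we use are those of [20].

### B. Main Contributions

*1) Constant gap for all link rates at once.* Every achievable pair of profiles lies below a pair of ramps $\min\{A_i(t)+\mathsf C,\,B_i(t)\}$ from an explicit two-parameter family. Every such pair is achievable to within

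$$\delta=\tfrac12\log\big(12\pi e(1+\rho)\big)<3.34+\tfrac12\log(1+\rho)\tag{1}$$

bits per user, with $\rho$ defined in (2). The gap does not grow with the number of possible link rates. Evaluating at one pair of link rates recovers a constant-gap theorem like that of [1], although with a larger constant.

*2) The price of unknown link rates.* Up to $\delta$, protecting a code against a shortfall of relay bits is free. Being ready to exploit a surplus is not. For symmetric weak-relay channels with $\alpha\neq1$, we compute the smallest worst-case loss in sum generalized degrees of freedom (GDoF). If also $2/3\le\alpha\le2$, a code that attains the sum GDoF without the relay gains no sum GDoF from it.

*3) A role for structured codes.* When relay bits are missing, a receiver must decode part of its message while the rest of its own signal stays unresolved. We hide that remainder inside the interference, by giving the interference a lattice structure and using an independent copy of the receiver's *output* as the cloud center. With known link rates, Gaussian codebooks suffice in the weak-relay regime [1]. With unknown rates, we give a weak-relay channel on which Gaussian layering, defined in Section III-B, has an unbounded gap.

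### C. Organization of This Paper

Section II gives the model, the bounds and the constant-gap theorem. Section III treats the symmetric channel, and Section IV concludes. The remaining proofs are in the Appendix.

## II. Unknown Relay-Link Rates: General Case

### A. Channel Model and Definitions

Throughout, $i\in\{1,2\}$ is a user and $j=3-i$ is the other user. Logarithms are binary, and $\lfloor\cdot\rceil$ rounds each coordinate to the nearest integer. The receivers and the relay observe

$$Y_i=h_{ii}X_i+h_{ji}X_j+Z_i,\qquad Y_R=g_1X_1+g_2X_2+Z_R.$$

The gains are real and known to all nodes, and the noises are independent $\mathcal N(0,1)$. Put $S_i=h_{ij}X_i+Z_j$, so that $Y_i=h_{ii}X_i+S_j$. Let $\mathsf{INR}_i=h_{ij}^2$ and

$$\rho=\max_i\frac{g_i^2}{1+\mathsf{INR}_i}.\tag{2}$$

The *weak-relay regime* is that of bounded $\rho$. The parameter in [1] has denominator $\mathsf{INR}_i$, so ours is no larger.

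A code of length $n$ has three parts.

- Transmitter $i$ maps a string $M_i$ of fair bits to a codeword with $\|x_i^n\|^2\le n$. All bits of $M_1$ and $M_2$ are independent.
- The relay maps $Y_R^n$ to a binary sequence $V_1,V_2,\ldots$.
- For every $\ell\ge0$, receiver $i$ has a decoder that estimates the first $k_i(\ell)$ bits of $M_i$ from $(Y_i^n,V^\ell)$.

Nonnegative functions $R_1(\cdot),R_2(\cdot)$ form an *achievable pair of profiles* if, for every $\epsilon>0$, there are arbitrarily long codes with

$$k_i(\lfloor n\mathsf C\rfloor)\ge n\big(R_i(\mathsf C)-\epsilon\big)\quad\text{for all }\mathsf C\ge0,\ i=1,2,$$

in which all decoders are simultaneously correct with probability at least $1-\epsilon$. With link rates $\mathsf C_1,\mathsf C_2$, the users then obtain $R_1(\mathsf C_1)$ and $R_2(\mathsf C_2)$.

As a benchmark, let $\mathcal C(\mathsf C_1,\mathsf C_2)$ be the capacity region when all nodes know the link rates and the relay may send unrelated messages on the two links.

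### B. Outer Bound and Achievable Profiles

Let $\mathsf H_1=[h_{11}\ \ h_{21}]$ and $\mathsf H_2=[h_{12}\ \ h_{22}]$. Let $\mathsf H_i^+$ be $\mathsf H_i$ with the row $[g_1\ \ g_2]$ appended. For $J\subseteq\{1,2\}$, let $\Sigma_J$ be the diagonal matrix whose $k$th entry is $1/(1+\mathsf{INR}_k)$ if $k\in J$ and $1$ otherwise. For $t=(t_1,t_2)$ define

$$F(\mathsf H,t)=\min_{J\subseteq\{1,2\}}\Big\{\sum_{k\in J}t_k+\tfrac12\log\det\big(I+\mathsf H\Sigma_J\mathsf H^T\big)\Big\},\tag{3}$$

$$A_i(t)=F(\mathsf H_i,t)-t_j,\qquad B_i(t)=F(\mathsf H_i^+,t)-t_j,$$

$$\overline R_i(\mathsf C;t)=\min\{A_i(t)+\mathsf C,\ B_i(t)\}.\tag{4}$$

The parameter $t_i$ represents the information rate of the interference caused by user $i$. The pair $t$ ranges over

$$\mathcal T=\{t:\ 0\le t_i\le\tfrac12\log(1+\mathsf{INR}_i),\ i=1,2\}.$$

**Theorem 1 (Outer Bound).** *For every achievable pair of profiles there is a $t\in\mathcal T$ such that $R_i(\mathsf C)\le\overline R_i(\mathsf C;t)$ for both $i$ and all $\mathsf C\ge0$. Likewise, for every $(R_1,R_2)\in\mathcal C(\mathsf C_1,\mathsf C_2)$ there is a $t\in\mathcal T$ such that $R_i\le\overline R_i(\mathsf C_i;t)$ for both $i$.*

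*Proof.* See Appendix A. ∎

The inner bound is stated for blocks of $N$ channel uses, written in boldface.

**Theorem 2 (Achievable Profiles).** *Let $Q$ take finitely many values. Let $\mathbf X_1,\mathbf X_2\in\mathbb R^N$ be conditionally independent given $Q$, with $\mathbb E\|\mathbf X_i\|^2\le N$. Given $Q$, let $\mathbf S_i'$ be a copy of $\mathbf S_i$ independent of everything else. Define*

$$I_i=\tfrac1NI(\mathbf X_1,\mathbf X_2;\mathbf Y_i|Q),\qquad I_i^+=\tfrac1NI(\mathbf X_1,\mathbf X_2;\mathbf Y_i,\mathbf Y_R|Q),$$

$$D_i=\tfrac1Nh(\mathbf S_i-\mathbf S_i'|Q)-\tfrac12\log2\pi e.$$

*Then the following pair of profiles is achievable:*

$$R_i(\mathsf C)=\Big[\min\{I_i+\mathsf C,\ I_i^+\}-D_j-\tfrac12\log\big(\tfrac32\pi e(1+\rho)\big)\Big]^+.\tag{5}$$

*Proof.* We may assume $\mathbb E\|\mathbf X_i\|^2<N$. Indeed, up to additive constants, $I_i$, $I_i^+$ and $D_i$ are conditional mutual informations across Gaussian channels, so they are continuous under a common scaling of the inputs. We use the standard facts collected in Lemma 2 of Appendix B.

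*Decomposition of the relay observation.* Put $\lambda_i=g_jh_{ji}/(1+h_{ji}^2)$ and $\gamma_i=g_i-\lambda_ih_{ii}$. Then

$$\mathbf Y_R=\gamma_i\mathbf X_i+\lambda_i\mathbf Y_i+\boldsymbol\xi_i,\qquad\boldsymbol\xi_i=\frac{g_j}{1+h_{ji}^2}\mathbf X_j-\lambda_i\mathbf Z_i+\mathbf Z_R,$$

and $\mathbb E\|\boldsymbol\xi_i\|^2\le N(1+\rho)$.

Let $\Delta^2=6(1+\rho)$. Let $\Theta=(\Theta_0,\Theta_1,\Theta_2)$ consist of independent dithers, each uniform on $[0,1)^N$. The relay, transmitter $i$ and receiver $i$ can respectively compute

$$\hat{\mathbf Y}=\Big\lfloor\frac{\mathbf Y_R}\Delta+\Theta_0\Big\rceil,\quad\Phi_i=\Big\lfloor\frac{\gamma_i\mathbf X_i}\Delta+\Theta_i\Big\rceil,\quad\Psi_i=\Big\lfloor\frac{\lambda_i\mathbf Y_i}\Delta+\Theta_0-\Theta_i\Big\rceil.$$

Let $f,f',f''$ be the three rounding errors, each taken as the argument minus its rounded value. Given the signals, they are uniform on the centered unit cube and pairwise independent. The integer vector

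$$E_i=\hat{\mathbf Y}-\Phi_i-\Psi_i=\boldsymbol\xi_i/\Delta-f+f'+f''$$

therefore has second moment at most $N(\frac16+\frac14)$. By Lemma 2(a),

$$H(E_i)\le N\eta,\qquad\eta=\tfrac12\log\pi e.\tag{6}$$

*The cloud center.* Define $\mathbf U_i=h_{ii}\mathbf X_i+\mathbf S_j'$ and

$$a_i=\tfrac1NI(\mathbf U_i;\mathbf Y_i|Q),\qquad b_i=\tfrac1NH(\Phi_i|\mathbf U_i,Q,\Theta).$$

The user's own signal cancels in $\mathbf Y_i-\mathbf U_i=\mathbf S_j-\mathbf S_j'$. Hence

$$a_i\ge\tfrac1N\big[h(\mathbf Y_i|Q)-h(\mathbf S_j-\mathbf S_j'|Q)\big]=I_i-D_j.\tag{7}$$

Also, $(\mathbf X_i,\mathbf U_i,Q,\Theta)$ has the same law as $(\mathbf X_i,\mathbf Y_i,Q,\Theta)$, so $Nb_i=H(\Phi_i|\mathbf Y_i,Q,\Theta)$. Since

$$\mathbf Y_R-\lambda_i\mathbf Y_i-\Delta(\Phi_i-\Theta_i)=\boldsymbol\xi_i+\Delta f',$$

we obtain

$$h(\mathbf Y_R|\mathbf Y_i,Q)\le Nb_i+h(\boldsymbol\xi_i+\Delta f')\le Nb_i+\tfrac N2\log\big(2\pi e\cdot\tfrac32(1+\rho)\big).$$

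Equivalently,

$$b_i\ge I_i^+-I_i-\tfrac12\log\big(\tfrac32(1+\rho)\big).\tag{8}$$

By (7) and (8), it suffices to achieve the profiles

$$a_i+\big[\min\{\mathsf C,b_i\}-\eta\big]^+.\tag{9}$$

*Code construction.* Use $m$ blocks, so that $n=mN$. Fix $\epsilon>0$. By Lemma 2(a), every large prime $p$ satisfies

$$H(\Phi_i\bmod p\,|\,\mathbf U_i,Q,\Theta)\ge N(b_i-\epsilon).$$

Fix such a prime and put

$$r_0=\Big\lceil\frac{n(\eta+\epsilon)}{\log p}\Big\rceil,\qquad r_i=\Big\lfloor\frac{n(b_i-2\epsilon)^+}{\log p}\Big\rfloor.$$

Generate the following and reveal them to all nodes:

- i.i.d. sequences $Q^m$ and $\Theta^m$;
- for each user, $2^{\lfloor n(a_i-\epsilon)^+\rfloor}$ independent codewords drawn from $\prod P_{\mathbf U_i|Q}$;
- a uniform matrix $G$ over $\mathbb F_p$ with $n$ columns and rows $G_k$, $k\le\max\{r_0,r_1,r_2\}$;
- uniform masks $v_i\in\mathbb F_p^{r_i}$.

All products with $G$ are taken modulo $p$.

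*Encoding.* The first bits of $M_i$ select a codeword $\mathbf U_i^m$. The remaining bits fill a vector $\sigma_i\in\mathbb F_p^{r_i}$. Its entries in positions $k\le r_0$ are zero, and each later entry carries $\lfloor\log p\rfloor$ bits.

The transmitter draws $\mathbf X_i^m$ from $\prod P_{\mathbf X_i|\mathbf U_i,Q}$ conditioned on

$$G_k\Phi_i^m=\sigma_{ik}+v_{ik},\qquad k\le r_i.\tag{10}$$

If this event has probability zero, the condition is dropped. A word that violates the power constraint is replaced by zero, and we count this as an error.

The relay sends $G_1\hat{\mathbf Y}^m,G_2\hat{\mathbf Y}^m,\ldots$, using $\lceil\log p\rceil$ bits for each symbol, and pads with zeros.

*Decoding.* Receiver $i$ decodes $\mathbf U_i^m$ from $\mathbf Y_i^m$, without the relay. From the $k$th relay symbol, for $k\le r_i$, it forms

$$G_k\hat{\mathbf Y}^m-G_k\Psi_i^m-v_{ik}=\sigma_{ik}+G_kE_i^m.\tag{11}$$

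If $r_i>r_0$, the first $r_0$ of these values are a syndrome of $E_i^m$, from which the receiver estimates $E_i^m\bmod p$. Once this estimate is correct, every later relay symbol gives one entry of $\sigma_i$ exactly. The noise is thus paid for once, however many link rates must be served.

*Error probability.* Consider a reference experiment in which $\mathbf X_i^m$ is drawn without the condition (10), and $v_i$ is then *defined* by (10). Given the messages and all the revealed variables, including the masks, the inputs have the same conditional law in both experiments. The experiments can therefore differ only in the law of the masks.

In the reference experiment, the two masks are independent given the messages and the other revealed variables. The conditional law of $\sigma_i+v_i$ depends only on $G$, $Q^m$, $\Theta^m$ and the selected codeword. Apply Lemma 2(c) to $\Phi_i\bmod p$ with side information $(\mathbf U_i,Q,\Theta)$. It shows that the total variation distance between the experiments tends to zero as $m\to\infty$.

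In the reference experiment, the blocks are i.i.d. and independent of $G$. Each of the three error events then has vanishing probability:

- a power violation, by the law of large numbers;
- a wrong estimate of $\mathbf U_i^m$, by the random coding theorem;
- a wrong estimate of $E_i^m\bmod p$, by (6) and Lemma 2(b).

Outside these events, all decoders are correct. The error probability therefore vanishes in the actual experiment too. Fixing the revealed variables and the encoders' random seeds gives a deterministic code.

Finally, $\ell$ relay bits yield

$$\lfloor\log p\rfloor\Big(\min\big\{\big\lfloor\ell/\lceil\log p\rceil\big\rfloor,\ r_i\big\}-r_0\Big)^+$$

message bits beyond the index of $\mathbf U_i^m$. Let $m\to\infty$, then $p\to\infty$, then $\epsilon\to0$. This gives (9), uniformly in $\mathsf C$. ∎

The relay in this scheme uses a scalar quantizer and a linear hash, and needs to know nothing about the gains except $\rho$. By (11), erasing a relay symbol after the first $r_0$ loses only the corresponding message symbol.

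### C. Constant Gap in the Weak-Relay Regime

Comparing (4) with (5) shows what the inputs must do. The outputs must carry as much information as (3) permits. At the same time, the *difference* of two independent copies of the interference from user $i$ must carry little more than $t_i$ bits. An unstructured codebook of rate $t_i$ can have differences of rate $2t_i$. We therefore condition Gaussian inputs on cosets of random lattices.

**Lemma 1.** *For every $t\in\mathcal T$ and $\epsilon>0$, there are inputs as in Theorem 2 such that, for both $i$,*

$$I_i\ge F(\mathsf H_i,t)-\epsilon,\qquad I_i^+\ge F(\mathsf H_i^+,t)-\epsilon,\qquad D_i\le t_i+\tfrac32+\epsilon.$$

*Proof.* See Appendix C. ∎

**Theorem 3 (Constant Gap).** *For every $t\in\mathcal T$, the pair of profiles*

$$R_i(\mathsf C)=\big[\overline R_i(\mathsf C;t)-\delta\big]^+,\qquad\delta=\tfrac12\log\big(12\pi e(1+\rho)\big),$$

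*is achievable. Thus Theorem 1 is tight to within $\delta$ bits per user, simultaneously at all link rates.*

*Proof.* Substitute Lemma 1 into (5) and let $\epsilon\to0$. The total loss is $\frac32+\frac12\log(\frac32\pi e(1+\rho))=\delta$. ∎

The result can be restated in terms of ordinary capacity regions.

**Corollary 1 (Graceful Degradation).**

*(a) If $(R_1^*,R_2^*)\in\mathcal C(\mathsf C_1^*,\mathsf C_2^*)$, then the pair of profiles $[R_i^*-(\mathsf C_i^*-\mathsf C)^+-\delta]^+$ is achievable.*

*(b) For every achievable pair of profiles, there are $\mathsf C_1^*,\mathsf C_2^*$ and $(R_1^*,R_2^*)\in\mathcal C(\mathsf C_1^*,\mathsf C_2^*)$ such that $R_i(\mathsf C)\le R_i^*-(\mathsf C_i^*-\mathsf C)^++\delta$ for all $\mathsf C$.*

*Proof.* (a) Theorem 1 gives a $t$ with $R_i^*\le\overline R_i(\mathsf C_i^*;t)$. Since (4) is nondecreasing with slope at most one, $R_i^*-(\mathsf C_i^*-\mathsf C)^+\le\overline R_i(\mathsf C;t)$. Now apply Theorem 3.

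(b) Take $t$ from Theorem 1 and put $\mathsf C_i^*=B_i(t)-A_i(t)\ge0$. Then $\overline R_i(\mathsf C;t)=B_i(t)-(\mathsf C_i^*-\mathsf C)^+$. By Theorem 3, the rates $R_i^*=[B_i(t)-\delta]^+$ lie in $\mathcal C(\mathsf C_1^*,\mathsf C_2^*)$. ∎

If only receiver 1 has a relay link, we may take $r_2=0$ in the proof of Theorem 2, and $\boldsymbol\xi_2$ is never used. The gap for $R_1(\cdot)$ and $R_2(0)$ then holds with $\rho=g_2^2/(1+\mathsf{INR}_2)$, whatever $g_1$ is. This parallels the single-link result of [1].

### D. Comments on the Strong-Relay Regime

Theorems 1–3 hold for all gains, but the gap grows with $\rho$. For this outer bound, logarithmic growth is unavoidable. Let all four gains $h_{11},h_{12},h_{21},h_{22}$ vanish, and let $g_1^2=g_2^2=\rho$. Then $B_1=B_2=\frac12\log(1+2\rho)$. Both messages must pass through $Y_R$, so this same quantity also bounds their sum rate. At least one user is therefore $\frac14\log(1+2\rho)$ bits short of its bound. We do not obtain a characterization with a gap independent of $\rho$.

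## III. Unknown Relay-Link Rates: Symmetric Case

### A. Generalized Degrees of Freedom

Let

$$h_{11}=h_{22}=\mathsf{SNR}^{1/2},\quad h_{12}=h_{21}=\mathsf{SNR}^{\alpha/2},\quad g_1=g_2=\mathsf{SNR}^{\beta/2},$$

with $\mathsf{SNR}>1$ and $0\le\beta\le\alpha$, so that $\rho\le1$. We exclude $\alpha=1$, where $\mathsf H_i^+$ is singular. Put $L=\frac12\log\mathsf{SNR}$, and let both links have rate $\mathsf C=\kappa L$.

Let $C_{\rm sum}(\mathsf C)$ be the largest sum rate in $\mathcal C(\mathsf C,\mathsf C)$. Write $d^*(\kappa)=\lim C_{\rm sum}(\kappa L)/(2L)$ for the GDoF per user when the link rate is known. The smallest worst-case loss from not knowing it is

$$\Gamma=\lim_{\mathsf{SNR}\to\infty}\frac1L\ \inf\ \sup_{\mathsf C\ge0}\big[C_{\rm sum}(\mathsf C)-R_1(\mathsf C)-R_2(\mathsf C)\big],$$

where the infimum is over achievable pairs of profiles.

**Corollary 2.** *For $0\le\beta\le\alpha$ and $\alpha\ne1$,*

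$$\Gamma=\big[d^*(0)+d^*(\infty)-\max\{\alpha,2-\alpha\}\big]^+,\tag{12}$$

*with $d^*$ given by (14). If also $2/3\le\alpha\le2$, profiles that attain the sum GDoF $2d^*(0)$ at $\kappa=0$ have sum GDoF at most $2d^*(0)$ at every $\kappa$.*

*Proof.* By Theorems 1 and 3, we may work with the ramps (4). Their sum is concave and symmetric in $(t_1,t_2)$. Replacing both parameters by their average therefore does not decrease it at any $\mathsf C$. So take $t_1=t_2=\tau L$, where in the limit $0\le\tau\le\alpha$.

Put $u=(1-\alpha)^+$. At receiver 1, the log-determinant terms of (3), divided by $L$, have the following limits.

| | $J=\emptyset$ | $J=\{1\}$ | $J=\{2\}$ | $J=\{1,2\}$ |
|---|---|---|---|---|
| $\mathsf H_1$ | $u+\alpha$ | $\max\{\alpha,u\}$ | $1$ | $u$ |
| $\mathsf H_1^+$ | $u+\alpha+\beta$ | $\max\{\alpha,u+\beta\}$ | $\max\{1,\beta\}$ | $u$ |

Hence $\overline R_i/L$ converges, uniformly in $\kappa$ and $\tau$, to

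$$d(\kappa;\tau)=\min\big\{c(\kappa),\ u+\tau,\ u+\alpha-\tau+\min\{\kappa,\beta\}\big\},\tag{13}$$

where

$$c(\kappa)=\min\big\{\max\{\alpha,u\}+\kappa,\ \max\{\alpha,u+\beta\},\ 1+\kappa,\ \max\{1,\beta\}\big\}.$$

Maximizing over $\tau$ recovers the formula of [1]:

$$d^*(\kappa)=\min\big\{c(\kappa),\ u+\tfrac12(\alpha+\min\{\kappa,\beta\})\big\}.\tag{14}$$

This function is nondecreasing, and $d^*(\kappa)\le d^*(0)+\min\{\kappa,\beta\}$. Therefore

$$\sup_\kappa\,[d^*(\kappa)-d(\kappa;\tau)]=\max\{0,\ d^*(\infty)-u-\tau,\ d^*(0)-u-\alpha+\tau\}.$$

The last two terms are equal at $\tau=\frac12(\alpha+d^*(\infty)-d^*(0))$, which lies in $[0,\alpha]$. Doubling the resulting value and using $2u+\alpha=\max\{\alpha,2-\alpha\}$ gives (12).

For $2/3\le\alpha\le2$, (14) gives $d^*(0)=u+\alpha/2$. By (13), $d(0;\tau)+d(\kappa;\tau)\le2u+\alpha=2d^*(0)$, which proves the last assertion. ∎

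Table I lists the case $\beta=\alpha$. There, one code is sum-GDoF optimal at every link rate exactly when $\alpha\le1/2$.

**Table I.** Smallest worst-case loss in sum GDoF for $\beta=\alpha\ne1$.

| Range of $\alpha$ | $[0,\frac12]$ | $[\frac12,\frac23]$ | $[\frac23,2]$ | $[2,\infty)$ |
|---|---|---|---|---|
| $\Gamma$ | $0$ | $2\alpha-1$ | $\alpha/2$ | $1$ |

For $\beta=\alpha\in[2/3,2]$ with $\alpha\ne1$, the term $c(\kappa)$ is redundant in (13) and (14). Writing $\kappa_0=2\tau-\alpha$ for the link rate the code is designed for, we get

$$d(\kappa;\tau)=d^*(\kappa)-\tfrac12\big|\min\{\kappa,\alpha\}-\kappa_0\big|.$$

If the common link rate is random, the expected sum GDoF in this range is thus maximized by designing for a median of $\min\{\kappa,\alpha\}$.

### B. Structured Codes vs. Gaussian Layering

By *Gaussian layering* we mean the following class of schemes. Each input is a sum of finitely many layers drawn from independent Gaussian codebooks, with arbitrary rates and total power at most one. Without relay bits, a receiver jointly decodes some set of layers of the two users. It does so subject to the multiple-access rate constraints, treating the other layers as noise. The relay, and decoding with its help, are unrestricted.

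Take $\alpha=3/2$ and $\beta=1/2$. By (13) with $\tau=1$, each user can have the GDoF profile $\min\{\frac12+\kappa,1\}$. This is the interference-free value when $\kappa\ge\frac12$, and half of it when the relay is absent.

**Proposition 1.** *For $\alpha=3/2$ and $\beta=1/2$, every Gaussian layering scheme satisfies, for both $i$ and all $\mathsf C$,*

$$R_i(0)+2\big(R_1(\mathsf C)+R_2(\mathsf C)\big)\le4L+7.\tag{15}$$

*In particular, if it gives both users one GDoF with the relay, it gives both zero GDoF without it.*

*Proof.* Take $i=1$ and write $P=\mathsf{SNR}$. Let $q_1,q_2$ be the total rates of the layers of users 1 and 2 that receiver 1 decodes without the relay. Let $x,y\le1$ be the powers of their remaining layers. Define $z\ge0$ by $P^z=1+Px+P^{3/2}y$. The multiple-access constraints give

$$R_1(0)\le q_1\le(1-z)^+L+1,\qquad q_1+q_2\le(\tfrac32-z)L+1.$$

Even with $Y_R$ and all other layers known, the remaining layers reach their own receivers at signal-to-noise ratios of at most $2Px$ and $2Py$. Since $Px\le P^{\min\{z,1\}}$ and $Py\le P^{z-1/2}$,

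$$R_1(\mathsf C)\le q_1+\min\{z,1\}L+1,\qquad R_2(\mathsf C)\le q_2+(z-\tfrac12)^+L+1.$$

The left side of (15) is therefore at most

$$\Big((1-z)^++2\big[\tfrac32-z+\min\{z,1\}+(z-\tfrac12)^+\big]\Big)L+7.$$

The coefficient of $L$ equals $4-z$ on $[0,\frac12]$, $3+z$ on $[\frac12,1]$, and $4$ for $z\ge1$. ∎

Inequality (15) is linear, so time sharing between such schemes also obeys it. For the code of Theorem 3, its left side reaches $\frac92L-o(L)$.

## IV. Conclusion

In the weak-relay regime, incremental relaying can be matched by incremental decoding. Up to a constant gap, an optimal code gives each user a base rate and then one message bit per relay bit, until a saturation point chosen in advance. The base rates and saturation points are coupled through two numbers, the information rates of the two interfering signals. This coupling is why a single code is in general not optimal at every link rate. The corresponding tradeoff for a strong relay remains open.

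## Appendix

### A. Proof of Theorem 1

Take a code with error probability at most $\epsilon$, and set $t_i=\frac1nI(X_i^n;S_i^n)$. The power constraint gives $t\in\mathcal T$.

Write $X=(X_1,X_2)^T$. Let $O=\mathsf HX+Z$ be either $Y_i$ or $(Y_i,Y_R)^T$, so that $\mathsf H$ is $\mathsf H_i$ or $\mathsf H_i^+$. Since $O$ includes $Y_i$,

$$I(X_i^n;O^n)=I(X^n;O^n)-I(X_j^n;O^n|X_i^n)\le I(X^n;O^n)-nt_j.\tag{16}$$

Put $c_1=h_{12}$ and $c_2=h_{21}$. Let $\tilde S_k=c_kX_k+\tilde Z_k$, with fresh standard Gaussian noises. For any $J$, independence of the inputs gives

$$I(X^n;O^n)\le I(X^n;O^n,\tilde S_J^n)=n\sum_{k\in J}t_k+h(O^n|\tilde S_J^n)-h(Z^n).\tag{17}$$

Let $\hat X_k=c_k\tilde S_k/(1+c_k^2)$ for $k\in J$, and $\hat X_k=0$ otherwise. For $k\in J$, the error is $X_k-\hat X_k=(X_k-c_k\tilde Z_k)/(1+c_k^2)$. The two errors are independent of each other and of $Z$. Their time-averaged variances are at most the diagonal entries of $\Sigma_J$. The Gaussian entropy bound and concavity of $\log\det$ give

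$$h(O^n|\tilde S_J^n)\le h(O^n-\mathsf H\hat X^n)\le h(Z^n)+\tfrac n2\log\det(I+\mathsf H\Sigma_J\mathsf H^T).\tag{18}$$

Combining (16)–(18) and minimizing over $J$,

$$I(X_i^n;Y_i^n)\le nA_i(t),\qquad I(X_i^n;Y_i^n,Y_R^n)\le nB_i(t).$$

The prefix $V^\ell$ consists of $\ell$ bits and is a function of $Y_R^n$. Fano's inequality therefore yields

$$(1-\epsilon)k_i(\ell)-1\le I(X_i^n;Y_i^n,V^\ell)\le\min\{nA_i(t)+\ell,\ nB_i(t)\}.$$

The same $t$ serves both users and every $\ell$. Let $\epsilon\to0$ and $n\to\infty$ along a subsequence on which $t$ converges. Continuity of $A_i$ and $B_i$ proves the first assertion. For the second, replace $V^\ell$ by the relay's message to receiver $i$. ∎

### B. Useful Facts

**Lemma 2.**

*(a) If $W\in\mathbb Z^N$ has finite second moment, then*

$$H(W)\le\tfrac N2\log\Big(2\pi e\big(\tfrac1N\mathbb E\|W\|^2+\tfrac1{12}\big)\Big),$$

*and $H(W\,|\,W\bmod p)\to0$ as the prime $p\to\infty$.*

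*For (b) and (c), let $(W^m,O^m)$ be $m$ i.i.d. copies of a pair $(W,O)$ with $W\in\mathbb F_p^N$. Let $G$ be an independent uniform $r\times mN$ matrix over $\mathbb F_p$. Fix $\epsilon>0$ and let $m\to\infty$.*

*(b) If $r\log p\ge m(H(W)+\epsilon)$, then $W^m$ can be recovered from $(G,GW^m)$ with vanishing error probability.*

*(c) If $r\log p\le m(H(W|O)-\epsilon)$, then replacing $GW^m$ by an independent uniform vector changes the law of $(G,O^m,GW^m)$ by a vanishing amount in total variation.*

*Proof.* (a) For the first claim, add an independent vector uniform on the centered unit cube and apply the Gaussian entropy bound. For the second, $W$ is determined by $W\bmod p$ and $\lfloor W/p\rceil$. Each coordinate of the latter is an integer whose mean absolute value tends to zero, so its entropy tends to zero.

(b) There are at most $2^{m(H(W)+\epsilon/2)}$ typical sequences. Each one other than $W^m$ has the same image under $G$ with probability $p^{-r}$.

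(c) Outside an event of vanishing probability, $P(W^m|O^m)\le2^{-m(H(W|O)-\epsilon/2)}$. The leftover hash lemma [21] says that universal hashing of a measure with atoms at most $\theta$ into $p^r$ values gives average distance at most $\sqrt{p^r\theta}$ from uniform. Here this is at most $2^{-m\epsilon/4}$. ∎

### C. Proof of Lemma 1

The argument does not use the upper limits on $t_i$, and $F$ is nondecreasing in $t$. After an arbitrarily small increase, we may therefore assume $t_1,t_2>0$.

*(i) Inputs.* Let $X_1,X_2$ be independent $\mathcal N(0,1)$, and let $\tilde S_i$ be as in Appendix A. For a step $\omega>0$ and a prime $p$, put

$$W_i=\lfloor\tilde S_i/\omega\rceil,\qquad\bar W_i=W_i\bmod p.$$

Each quantization cell has length $\omega$, and $S_i-\tilde S_i\sim\mathcal N(0,2)$. Hence

$$H(W_i)\ge\tfrac12\log\frac{2\pi e(1+\mathsf{INR}_i)}{\omega^2},\qquad\mathbb EW_i^2\le\Big(\frac{\sqrt{1+\mathsf{INR}_i}}\omega+\frac12\Big)^2,$$

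$$\mathbb E(S_i-\omega W_i)^2\le(\sqrt2+\omega/2)^2.$$

Choose $\omega$ small and then $p$ large. By Lemma 2(a), we can ensure that $H(\bar W_i)>t_i$ and

$$\tfrac12\log\big(2\pi e(2\mathbb EW_i^2+\tfrac1{12})\big)\le H(\bar W_i)+\tfrac12+\tfrac\epsilon3,\tag{19}$$

$$\tfrac12\log\big(2\,\mathbb E(S_i-\omega W_i)^2\big)\le1+\tfrac\epsilon3.\tag{20}$$

Take $N$ i.i.d. copies of these variables. Let $K_1,K_2$ be independent uniform matrices over $\mathbb F_p$, where $K_i$ has $N$ columns and

$$s_i=\big\lfloor N(H(\bar W_i)-t_i)/\log p\big\rfloor$$

rows. Set

$$Q=(K_1,K_2,K_1\bar{\mathbf W}_1,K_2\bar{\mathbf W}_2).$$

The inputs $\mathbf X_1,\mathbf X_2$ have unit average power and are conditionally independent given $Q$. We now let $N\to\infty$.

*(ii) Information in the outputs.* Let $O=\mathsf HX+Z$, with $\mathsf H$ any of the four matrices $\mathsf H_i,\mathsf H_i^+$. Since $Q\to\mathbf X\to\mathbf O$ is a Markov chain,

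$$I(\mathbf X;\mathbf O|Q)=NI(X;O)-I(Q;\mathbf O).\tag{21}$$

The matrices are independent of $\mathbf O$, so

$$I(Q;\mathbf O)\le(s_1+s_2)\log p+\mathbb E\log P(K_1\bar{\mathbf W}_1,K_2\bar{\mathbf W}_2\,|\,\mathbf O,K_1,K_2).$$

The probability on the right is the sum of $P(w_1,w_2|\mathbf O)$ over all pairs with the same hash values as $(\bar{\mathbf W}_1,\bar{\mathbf W}_2)$. Classify these pairs by $J=\{k:w_k=\bar{\mathbf W}_k\}$. A pair in class $J$ has the same hash values with probability $\prod_{k\notin J}p^{-s_k}$. Jensen's inequality, applied to the average over the matrices, gives

$$I(Q;\mathbf O)\le\mathbb E\log\sum_JP(\bar{\mathbf W}_J|\mathbf O)\prod_{k\in J}p^{s_k},$$

where the term for $J=\emptyset$ is one.

The sum has four terms, and $-\frac1N\log P(\bar{\mathbf W}_J|\mathbf O)\to H(\bar W_J|O)$ in mean. Since $\bar W_1$ and $\bar W_2$ are independent,

$$\limsup_N\tfrac1NI(Q;\mathbf O)\le\max_J\Big\{I(\bar W_J;O)-\sum_{k\in J}t_k\Big\}.\tag{22}$$

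Now $\bar W_J$ is a function of $\tilde S_J$, and $X$ given $\tilde S_J$ is Gaussian with covariance $\Sigma_J$. Thus

$$I(X;O)-I(\bar W_J;O)\ge I(X;O|\tilde S_J)=\tfrac12\log\det(I+\mathsf H\Sigma_J\mathsf H^T).$$

With (21) and (22), this shows that $\frac1NI(\mathbf X;\mathbf O|Q)\ge F(\mathsf H,t)-o(1)$.

*(iii) Differences of the interference.* Fix a user and drop its index. Given $Q$, let $(\mathbf S',\mathbf W')$ be an independent copy of $(\mathbf S,\mathbf W)$. Put $\mathbf T=\mathbf W-\mathbf W'$, so that $K\mathbf T\equiv0\pmod p$.

We first show that $\mathbf T\equiv0$ is unlikely. We have

$$\Pr\{\mathbf T\equiv0\}=\mathbb E\,\frac{P(\bar{\mathbf W})}{P(K\bar{\mathbf W}|K)}.$$

The ratio is at most one. With probability tending to one, its numerator is at most $2^{-N(H(\bar W)-t/2)}$. Moreover,

$$\mathbb E\big[1/P(K\bar{\mathbf W}|K)\big]\le p^s\le2^{N(H(\bar W)-t)}.$$

Hence $\Pr\{\mathbf T\equiv0\}\le o(1)+2^{-Nt/2}$, which tends to zero.

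Given any value $\mathbf T\not\equiv0$, the uniform matrix $K$ is confined to a fraction $p^{-s}$ of all matrices. Therefore

$$I(\mathbf T;K)\ge\Pr\{\mathbf T\not\equiv0\}\,s\log p=N(H(\bar W)-t)-o(N).$$

The difference of two conditionally i.i.d. vectors has at most twice the second moment of either. Lemma 2(a) and (19) now give

$$H(\mathbf T|K)=H(\mathbf T)-I(\mathbf T;K)\le N\big(t+\tfrac12+\tfrac\epsilon3\big)+o(N).$$

Apply the same second-moment bound to $\mathbf S-\omega\mathbf W$ and use (20). This yields

$$\begin{aligned}h(\mathbf S-\mathbf S'|Q)&\le H(\mathbf T|K)+h(\mathbf S-\mathbf S'-\omega\mathbf T)\\&\le N\big(t+\tfrac32+\tfrac{2\epsilon}3+\tfrac12\log2\pi e\big)+o(N).\end{aligned}$$

So $D_i\le t_i+\frac32+\epsilon$ for large $N$. Together with part (ii), this proves the lemma. ∎
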